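# QUIVER: A Quadratic Quantum Speed-up for Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) samples from a reweighted Markov process that can only be simulated, and estimates its normalising constant. Over a horizon $H$ it uses order $H$ particles, and hence order $H^2$ simulator calls. Quantum computers accelerate plain Monte Carlo and reversible Markov chains quadratically, but no comparable result was known for the horizon dependence of SMC. We propose ***QU**antum **I**nference **V**ia **E**xtension and **R**ewinding* (QUIVER). Under the standard stability condition for particle filters, it samples with $\tilde O(H)$ calls and estimates the normalising constant to relative error $\varepsilon$ with $\tilde O(H/\varepsilon)$ calls. Both bounds are optimal up to logarithms, and every classical algorithm needs $\Omega(H^2)$ and $\Omega(H^2/\varepsilon^2)$ calls respectively. QUIVER needs no transition densities, no mixing kernel and no prior knowledge of intermediate normalising constants. At fixed accuracy it runs in $H^{1+o(1)}$ elementary gates, without quantum random-access memory. In particular, on a quantum computer, generation guided by a constant-factor process verifier costs $\Theta(H)$ queries, as it does with a perfect verifier.

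## 1 Introduction

Many inference tasks ask for a sample from a simulated trajectory reweighted at every step,

$$\pi(x_{1:H})=\frac1{Z_H}\prod_{h=1}^H P_h(x_h\mid x_{h-1})\,g_h(x_h),\tag{1}$$

or for the constant $Z_H$. In a state-space model, $\pi$ is the smoothing distribution and $Z_H$ is the likelihood. In inference-time control of language and diffusion models, $P_h$ is a pretrained generator and $g_h$ comes from a learned value function (Wu et al., 2023; Zhao et al., 2024).

SMC is the standard method for both tasks (Del Moral, 2004). Resampling reduces the exponential cost of importance sampling to $O(H^2)$ simulator calls. Backtracking samplers have the same quadratic cost (Rohatgi et al., 2025).

Quadratic quantum speed-ups are known for mean estimation (Montanaro, 2015), reversible chains (Szegedy, 2004) and annealing (Wocjan & Abeyesinghe, 2008). They do not transfer directly to SMC. Amplitude amplification on whole trajectories takes the square root of an exponential cost, which is still exponential. Quantum annealing algorithms need a rapidly mixing reversible kernel at every level, and a forward simulator does not supply one. Running a particle filter inside quantum mean estimation improves the dependence on accuracy but leaves the factor $H^2$. To our knowledge, it was open whether a quantum computer can reduce this factor to $H$.

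We show that it can. QUIVER has three parts.

- A quantum walk extends and truncates a stored trajectory. It solves both tasks with cost linear in $H$, provided all intermediate normalising constants are known roughly.
- Estimating those constants one at a time would again cost $H^2$. We obtain all of them in $\tilde O(H)$ calls, by restarting the walk from small particle populations at dyadic times.
- Addressing a stored trajectory in superposition would cost $H$ gates per call. A recursive tiling of the walk reduces this overhead to $H^{o(1)}$.

We also prove quantum and classical lower bounds, so the quadratic separation is unconditional in the query model.

## 2 Background

### 2.1 Reweighted Simulators

Fix an initial state $X_0=x_0$ and let $X_h=F_h(X_{h-1},\omega_h)$ for $h=1,\dots,H$, where the seeds $\omega_h$ are independent uniform bit strings. A state may contain its own past, which covers autoregressive models. Given weights $g_h\ge0$, put

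$$G_h:=\prod_{i=1}^h g_i(X_i),\qquad Z_h:=\mathbb E[G_h],\qquad G_0=Z_0=1.$$

We assume $Z_H>0$. The target (1) has density $G_H/Z_H$ with respect to the simulator's law. We write $\mathcal F_h$ for the $\sigma$-field of the first $h$ seeds, and $V_h:=\mathbb E[G_H\mid\mathcal F_h]$.

### 2.2 Sequential Monte Carlo

The model is **$\alpha$-stable** if, for all $1\le h\le j\le H$ and every state $x$ reachable at time $h$,

$$Q_{h,j}(x):=\mathbb E\Big[\prod_{i=h}^j g_i(X_i)\,\Big|\,X_h=x\Big]\le\alpha\,\frac{Z_j}{Z_{h-1}}.\tag{2}$$

Necessarily $\alpha\ge1$. This is the usual condition under which a number of particles linear in $H$ suffices (Cérou et al., 2011; Andrieu et al., 2018). Under it, iterated conditional SMC samples to total variation error $\delta$ with $O(\alpha H^2\log(1/\delta))$ calls. The particle filter estimates $Z_H$ to relative error $\varepsilon$ with $O(\alpha H^2/\varepsilon^2)$ calls.

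An average-case measure of difficulty is

$$\Gamma:=\sum_{h=1}^H\frac{Z_{h-1}}{Z_H^2}\,\mathbb E\Big[\frac{V_h^2}{G_{h-1}}\Big],\qquad 0/0:=0.\tag{3}$$

Here $\Gamma-H\ge0$ is the asymptotic relative variance of the bootstrap filter's estimate of $Z_H$ (Del Moral, 2004). Stability implies $\Gamma\le\alpha H$. Algorithms are given an upper bound on $\alpha$ or $\Gamma$.

### 2.3 Quantum Access

A classical query evaluates $F_h(x,\omega)$ or $g_h(x)$. A quantum query does so reversibly, on a superposition of arguments $(h,x,\omega)$. Both kinds of algorithm therefore see the same functions and may choose the seeds.

We use amplitude estimation (Brassard et al., 2002). It estimates the probability of an outcome of a circuit to additive error $\varepsilon$, with failure probability $\delta$, from $O(\varepsilon^{-1}\log(1/\delta))$ uses of the circuit and its inverse.

Throughout, $\varepsilon,\delta\in(0,1/2]$, and $a\in e^{\pm\varepsilon}b$ means $e^{-\varepsilon}b\le a\le e^{\varepsilon}b$. The notation $\tilde O$ hides powers of $\log(\alpha H/(\varepsilon\delta))$.

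## 3 Methods

### 3.1 Classical versus Quantum Inference

A **$\rho$-calibration** is a list of positive numbers $z_0=1,z_1,\dots,z_H$ with $1/\rho\le Z_h/z_h\le\rho$ for all $h$. A verifier that approximates the true value function supplies one. A filtering problem does not, since its $Z_h$ are unknown likelihoods. Table 1 summarises the costs in both cases.

**Table 1.** Worst-case query costs for $\alpha$-stable models, without logarithmic factors.

| Method | Sample from $\pi$ | Estimate $Z_H$ |
|---|---|---|
| Classical SMC | $\alpha H^2$ | $\alpha H^2/\varepsilon^2$ |
| Classical lower bound (Theorem 3.4) | $\alpha H^2$ | $\alpha H^2/\varepsilon^2$ |
| Quantum rejection sampling on trajectories | $\alpha^{H/2}H$ | $\alpha^{H/2}H/\varepsilon$ |
| Quantum mean estimation applied to SMC | n/a | $\alpha H^2/\varepsilon$ |
| **QUIVER** | $\alpha^{3/2}H$ | $\alpha^{3/2}H+\sqrt\alpha H/\varepsilon$ |
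| **QUIVER**, calibration given | $\sqrt\alpha H$ | $\sqrt\alpha H/\varepsilon$ |
| Quantum lower bound (Theorem 3.4) | $\sqrt\alpha H$ | $\sqrt\alpha H/\varepsilon$ |

### 3.2 A Quantum Walk on Stored Trajectories

The time reversal of the simulator is unavailable, but a stored trajectory can be shortened by uncomputing its last step. We therefore use a *head* with positions $0,\dots,H+1$ and one memory cell per position. Cell $0$ holds $x_0$. In the basis state $|h,u\rangle$ the head is at $h$, and $u$ is a sequence of $\min(h,H)$ seeds. The corresponding cells hold these seeds and the states they produce, and later cells are blank.

Given a calibration, assign the weights

$$w_0:=H,\qquad w_h:=\frac{G_{h-1}}{z_{h-1}}\quad(1\le h\le H),\qquad w_{H+1}:=H\,\frac{G_H}{z_H}.\tag{4}$$

The two factors of $H$ give each end a constant share of the total weight. We have $w_{h+1}=r_hw_h$, where $r_0=1/H$, $r_h=g_h(X_h)z_{h-1}/z_h$ for $0<h<H$, and $r_H=Hg_H(X_H)z_{H-1}/z_H$. Each ratio depends on the trajectory only through $X_h$.

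**Extension and truncation.** For a seed sequence $u$ of length $h\le H$, define

$$|s_u\rangle:=\frac{|h,u\rangle+\sqrt{r_h}\,|h+1,u,+\rangle}{\sqrt{1+r_h}}.\tag{5}$$

Here $|h+1,u,+\rangle$ is the uniform superposition of the one-seed extensions of $u$, and it equals $|H+1,u\rangle$ when $h=H$. When the head is in $\{h,h+1\}$, let $S_h$ reflect about the span of these vectors. Otherwise let it act as the identity. One step of the walk is

$$W:=\prod_{h\text{ even}}S_h\ \prod_{h\text{ odd}}S_h .$$

It costs $O(1)$ queries. We start with the head at $0$, average over powers of $W$, and measure the head. If it is at $H+1$, we read the trajectory.

**Theorem 3.1.** *Suppose a $\rho$-calibration is given. The implied constants below depend polynomially on $\rho$.*

*(a) If the model is $\alpha$-stable, a circuit with $O(\sqrt\alpha H\log(1/\delta))$ queries reports success with probability $\Omega(1)$. Conditionally on success, its output is within $\delta$ of $\pi$ in total variation.*

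*(b) If the model is $\alpha$-stable, $O(\sqrt\alpha H\varepsilon^{-1}\log(1/\varepsilon)\log(1/\delta))$ queries give an estimate in $e^{\pm\varepsilon}Z_H$ with probability at least $1-\delta$.*

*(c) Without stability, the conclusion of (a) holds with $O(\sqrt{H\Gamma}\,\delta^{-1}\log(1/\delta))$ queries.*

Appendix A contains the proof.

### 3.3 Learning the Calibration

Estimating each $Z_t$ by a walk from time $0$ costs order $\sum_t t\asymp H^2$. Restarting from a particle population at time $t-1$ is cheap, but it accumulates $H$ sampling errors and so needs order $H$ particles.

We instead restart from the time obtained by clearing the lowest non-zero binary digit of $t$. Each estimate then inherits only $O(\log H)$ sampling errors, and the walks have total length $O(H\log H)$. The estimates at intervening times serve only as a calibration, so their errors affect the cost of a walk but not its target.

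> **Algorithm 1: QUIVER filter**
>
> Given $\eta\le1/10$, set $L=1+\lfloor\log_2H\rfloor$ and $\xi=\eta/(2L)$. Let $m=\Theta(\alpha\xi^{-2}\log(H/\delta))$ be a power of two. Set $z_0=1$, and let $\nu_0$ be the point mass at $x_0$.
>
> For $t=1,\dots,H$:
>
> 1. *Predict.* Advance $m$ independent draws from $\nu_{t-1}$ by one step. Let $\tilde z_t$ be $z_{t-1}$ times their average weight $g_t$.
> 2. *Rewind.* Let $a$ be $t$ with its lowest binary one cleared. Form the model on times $a+1,\dots,t$ started from $\nu_a$. Calibrate it by $z_j/z_a$ for $a\le j<t$ and by $\tilde z_t/z_a$ at time $t$.
> 3. *Estimate.* Estimate its final normalising constant within $e^{\pm\xi}$ by Theorem 3.1(b). Let $z_t$ be $z_a$ times this estimate.
> 4. *Sample.* Draw $m$ trajectories from it by Theorem 3.1(a). Let $\nu_t$ be the empirical law of their last states.

**Theorem 3.2.** *Let the model be $\alpha$-stable, with no calibration given.*

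*(a) With probability at least $1-\delta$, Algorithm 1 returns $z_t\in e^{\pm\eta}Z_t$ for every $t\le H$. It uses $O\big(\alpha^{3/2}H\eta^{-2}\log^5(\alpha H/(\eta\delta))\big)$ queries, and stage $t$ queries no time later than $t$.*

*(b) $\tilde O(\alpha^{3/2}H)$ queries suffice to sample within $\delta$ of $\pi$ in total variation.*

*(c) $\tilde O(\alpha^{3/2}H+\sqrt\alpha H/\varepsilon)$ queries give an estimate in $e^{\pm\varepsilon}Z_H$ with probability at least $1-\delta$.*

Appendix B contains the proof.

### 3.4 Gate Complexity and Optimality

The head is in superposition, so a direct circuit for $W$ touches all $H$ cells. When the simulator is cheap, this would cancel the speed-up. We avoid it by exploiting the fact that the head moves slowly.

**Theorem 3.3.** *Suppose states, seeds and weights have $b$ bits. Suppose also that $F_h=F(\cdot,\cdot,d_h)$ and $g_h=g(\cdot,d_h)$, where the $d_h$ are $b$-bit data and $F,g$ have Boolean circuits of size $c$. Then each algorithm of Theorems 3.1(a,b) and 3.2, with query bound $N$, can be implemented with*

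$$N\cdot2^{O(\sqrt{\log H})}\cdot\big(c+\operatorname{poly}(b,\alpha,\log(N/\delta))\big)$$

*one- and two-qubit gates.*

**Theorem 3.4.** *Let $\alpha\ge24$ and $\varepsilon\le1/3$. The following bounds hold for $\alpha$-stable models, even when $z_h\equiv1$ is promised to be a $2$-calibration.*

*(a) Sampling within $1/10$ of $\pi$ requires $\Omega(\sqrt\alpha H)$ quantum queries, and $\Omega(\alpha H^2)$ classical queries.*

*(b) Estimating $Z_H$ within $e^{\pm\varepsilon}$ with probability $2/3$ requires $\Omega(\sqrt\alpha H/\varepsilon)$ quantum queries, and $\Omega(\alpha H^2/\varepsilon^2)$ classical queries.*

Appendices C and D contain the proofs. For calibrated sampling at constant accuracy, the quantum complexity is thus $\Theta(\sqrt\alpha H)$, the square root of the classical complexity.

### 3.5 Related Work

**Walks on trajectories.** Sinclair & Jerrum (1989) introduced the walk that extends and truncates a partial solution. Hayes & Sinclair (2010) refined it, and Rohatgi et al. (2025) applied it to imperfect verifiers. Yu et al. (2026) use stored trajectories of a diffusion sampler so that truncation replaces the unavailable time reversal. Section 3.2 uses the same lifting. Golowich et al. (2026a) analyse SMC with imperfect verifiers, and Golowich et al. (2026b) prove an essentially quadratic classical lower bound for prefix queries. All of these results are classical.

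**Quantum walks.** Theorem 3.1 applies established tools to this tree: products of reflections (Szegedy, 2004), eigenvalue filtering (Magniez et al., 2011), and walks on weighted networks and backtracking trees (Belovs, 2013; Montanaro, 2018; Apers & Piddock, 2022). The new ingredients are the self-calibration in Theorem 3.2 and the circuit in Theorem 3.3. The dyadic schedule is that of Bentley & Saxe (1980). Related space-time tilings appear in stencil computation (Frigo & Strumpen, 2005) and Hamiltonian simulation (Haah et al., 2018).

**Quantum inference.** Quantum rejection sampling has cost proportional to the inverse square root of the probability of the evidence (Low et al., 2014). It has been used for individual belief updates (Eker et al., 2026), but over a whole trajectory that probability is typically exponentially small. Lollier & Neuman (2026) quantise a Gibbs sampler for bridges and obtain a bound nearly linear in the horizon. Their analysis is specific to bridges, and they note that it does not establish an unconditional speed-up.

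## 4 Applications

### 4.1 Generation with an Imperfect Verifier

Let $X_h$ be a generated prefix, let $R\ge0$ be a terminal reward, and put $V_h^\star=\mathbb E[R\mid X_h]$. A verifier gives values $\hat V_h$ with $V_h^\star/\kappa\le\hat V_h\le\kappa V_h^\star$ and $\hat V_H=R$. Assume the usual action coverage $V_h^\star\le CV_{h-1}^\star$.

**Corollary 4.1.** *For fixed $\kappa$ and $C$, the reward-tilted law can be sampled to error $\delta$ with $O(H\log(1/\delta))$ expected quantum queries. At error $1/10$, classical algorithms need $\Omega(H^2)$ queries when $\kappa\ge3$ and $C\ge24$. Quantum algorithms need $\Omega(H)$ queries even for $\kappa=1$, $C=2$ and a uniform binary generator.*

The proof is in Appendix D.2. Multiplying each $\hat V_h$ by an unknown constant leaves (2) unchanged. By Theorem 3.2, a verifier that is accurate only up to such a constant at each length therefore still gives $\tilde O(H)$ queries.

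### 4.2 Likelihoods of State-Space Models

Let $g_h$ be the likelihood of observation $h$. Suppose that $P_h(\cdot\mid x)\le\lambda P_h(\cdot\mid x')$ for all $x,x'$, and that $g_h\le\lambda Z_h/Z_{h-1}$. By the first condition, $\mathbb E[g_{h+1}\cdots g_j\mid X_h=x]$ is at most $\lambda$ times its average under the filtering law, and that average is $Z_j/Z_h$. Hence (2) holds with $\alpha=\lambda^2$.

For fixed $\lambda$, Algorithm 1 therefore tracks the log-likelihood of every prefix to constant additive error, online, with $\operatorname{polylog}(H)$ amortised queries per observation. A classical algorithm needs $\Omega(H)$ per observation, even when the hidden states are independent (Appendix D.1).

## 5 Limitations and Future Work

QUIVER runs the simulator coherently and stores a whole trajectory in quantum memory. Its advantage is in total work, since a classical filter with order $H$ processors also has depth about $H$.

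Without a calibration, our bounds are tight in $H$ and $\varepsilon$ up to logarithms, but the calibration stage costs $\alpha^{3/2}$ against a lower bound of $\sqrt\alpha$. We also do not know how to learn a calibration in nearly linear time from a bound on $\Gamma$ alone.

## A The Quantum Walk: Derivations and Proofs

### A.1 The Walk in Coordinates

**Implementation.** Let $E_h$ first rotate the head positions $h,h+1$ by the angle $\arctan\sqrt{r_h}$. Then, if $h<H$ and the head is at $h+1$, let it apply Hadamard gates to the seed in cell $h+1$ and add $F_{h+1}(x_h,\omega_{h+1})$ bitwise to the state in that cell. Thus $E_h|h,u\rangle=|s_u\rangle$.

Let $\Pi_h$ be the conjugate by $E_h$ of the projector onto "head at $h$ and cell $h+1$ blank". On positions $\{h,h+1\}$ we have $S_h=2\Pi_h-I$. Pairs of the same parity are disjoint, and the head determines which pair is active. All reflections of one parity can therefore share $O(1)$ queries.

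**Coordinates.** Set $\mathcal F_{H+1}=\mathcal F_H$, and let $P(u)$ be the probability of the seed sequence $u$. For $f=(f_0,\dots,f_{H+1})$ with $f_h$ being $\mathcal F_h$-measurable, put

$$|f\rangle:=\sum_{h,u}\sqrt{P(u)\,w_h(u)}\,f_h(u)\,|h,u\rangle,\qquad \|f\|^2=\sum_h\mathbb E\big[w_h|f_h|^2\big].$$

Coordinates of weight zero are omitted. If a weight is positive, so are all earlier weights on the same trajectory. Let $\mathcal H$ be the space of these vectors. Write $\mathbf 1$ for the constant function and $\mathbf 1_0$ for the indicator of position $0$. The starting state is $|\mathbf 1_0\rangle/\sqrt H$, and

$$\Sigma:=\|\mathbf 1\|^2=H+\sum_{h=0}^{H-1}\frac{Z_h}{z_h}+H\frac{Z_H}{z_H}\in[H,3\rho H].\tag{6}$$

**Lemma A.1 (Local averaging).** *The projector $\Pi_h$ preserves $\mathcal H$. It replaces both $f_h$ and $f_{h+1}$ by*

$$\bar f_h:=\frac{w_hf_h+w_{h+1}\mathbb E[f_{h+1}\mid\mathcal F_h]}{w_h+w_{h+1}},$$

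*and sets the other coordinates to zero.*

*Proof.* The unitary $E_h$ changes no cell except cell $h+1$. Hence only the orthonormal vectors $|s_u\rangle$ with $w_h(u)>0$ contribute to $\Pi_h|f\rangle$. By (5),

$$\langle s_u|f\rangle=\sqrt{P(u)(w_h+w_{h+1})}\ \bar f_h(u).$$

The vector $\sqrt{P(u)(w_h+w_{h+1})}\,|s_u\rangle$ represents the function equal to one at $u$ in position $h$ and at its extensions in position $h+1$, and zero elsewhere. Summing over $u$ proves the claim. ∎

Let $A$ be the sum of $\Pi_h$ over odd $h$, plus the identity on positions belonging to no odd pair. Define $B$ in the same way for even $h$. Then $A$ and $B$ are orthogonal projectors, and

$$W=(2B-I)(2A-I).$$

By Lemma A.1, both preserve non-negativity and fix $\mathbf 1$. Also $A\mathbf 1_0=\mathbf 1_0$. From now on we work in $\mathcal H$.

### A.2 Two Lemmas

**Lemma A.2 (Angle bound).** *Assume (2), and let $\beta=\alpha\rho^2$. If $Af=f$, then*

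$$\|f-f_0\mathbf 1\|^2\le5\beta H^2\,\|(I-B)f\|^2 .$$

*Proof.* Put $e=(I-B)f$.

*Step 1: telescope along a trajectory.* For odd $h$ we have $f_{h+1}=f_h$. For even $h$ we have $(Bf)_{h+1}=(Bf)_h$, so $f_{h+1}-f_h=e_{h+1}-e_h$. The even pairs are disjoint. On $\{w_j>0\}$ this gives

$$|f_j-f_0|\le\sum_{h=0}^j|e_h|.\tag{7}$$

*Step 2: compare the weights.* For $1\le h<j\le H$, stability gives

$$\mathbb E[w_j\mid\mathcal F_h]=\frac{G_{h-1}\,Q_{h,j-1}(X_h)}{z_{j-1}}\le\alpha\,\frac{Z_{j-1}}{z_{j-1}}\,\frac{z_{h-1}}{Z_{h-1}}\,w_h\le\beta w_h.$$

The same bound is trivial for $h=j$. It holds for $h=0$ because $\mathbb E w_j\le\rho$. Similarly, $\mathbb E[w_{H+1}\mid\mathcal F_h]\le H\beta w_h$ for every $h\le H+1$.

*Step 3: sum over positions.* Each $e_h$ is $\mathcal F_h$-measurable. By (7) and Cauchy–Schwarz,

$$\mathbb E\big[w_j|f_j-f_0|^2\big]\le(j+1)\sum_{h\le j}\mathbb E\big[\mathbb E[w_j\mid\mathcal F_h]\,|e_h|^2\big].$$

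The right side is at most $(H+1)\beta\|e\|^2$ for $1\le j\le H$, and at most $(H+2)H\beta\|e\|^2$ for $j=H+1$. The total is at most $H(2H+3)\beta\|e\|^2\le5\beta H^2\|e\|^2$. ∎

We next recall the spectral structure of two reflections. Choose an orthonormal eigenbasis of $ABA$ on the range of $A$, containing $\mathbf 1/\sqrt\Sigma$. Write the eigenvalue of a basis vector $v$ as $\cos^2\theta$, with $\theta\in[0,\pi/2]$. Then $\|(I-B)v\|=\sin\theta$. The spaces $\operatorname{span}\{v,Bv\}$ are mutually orthogonal and invariant under $W$, whose eigenvalues on them are $e^{\pm2i\theta}$.

A convex combination $\sum_tc_tW^t$ is applied by preparing a control register in $\sum_t\sqrt{c_t}|t\rangle$, applying $W^t$, and undoing the preparation. The result is the component in which the control is zero. We call this the *flagged component*.

**Lemma A.3 (Filtering).** *Assume (2). A circuit with $O(k\sqrt\beta H)$ queries has a flagged component within distance $2^{-k}$ of $(\sqrt H/\Sigma)\,|\mathbf 1\rangle$.*

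*Proof.* Let $T$ be the least power of two with $T\ge2\sqrt{5\beta}H$, and let $M=T^{-1}\sum_{t=0}^{T-1}W^t$. For a basis vector $v\perp\mathbf 1$, Lemma A.2 gives $1\le5\beta H^2\sin^2\theta$. On $\operatorname{span}\{v,Bv\}$, the norm of $M$ is therefore

$$\frac{|\sin T\theta|}{T\sin\theta}\le\frac12 .$$

Also $M\mathbf 1=\mathbf 1$. Apply $M$ to the starting state $k$ times, with fresh control registers. The starting state lies in the range of $A$, and its projection onto $\mathbf 1$ is $(\sqrt H/\Sigma)|\mathbf 1\rangle$. The orthogonal part shrinks by a factor of at least $2^k$. ∎

### A.3 Proof of Theorem 3.1

**Part (a): sampling.** The vector $(\sqrt H/\Sigma)|\mathbf 1\rangle$ has squared norms

$$p_{\rm start}=\Big(\frac H\Sigma\Big)^2,\qquad p_{\rm end}=\Big(\frac H\Sigma\Big)^2\frac{Z_H}{z_H}\tag{8}$$

at positions $0$ and $H+1$. By (6), both are at least $1/(9\rho^3)$. Its normalised component at $H+1$ has amplitudes $\sqrt{P(u)G_H(u)/Z_H}$, so measuring that component gives exactly $\pi$.

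Run Lemma A.3, and report success if all controls are zero and the head is at $H+1$. For $2^{-k}\le1/(6\rho^{3/2})$, success has probability at least $1/(36\rho^3)$. The normalised state is then within $6\rho^{3/2}2^{-k}$ of the ideal one, and this distance bounds the total variation error. Take $k=O(\log(\rho/\delta))$.

**Part (b): estimation.** By (8), $Z_H=z_H\,p_{\rm end}/p_{\rm start}$. The corresponding outcome probabilities of the circuit differ from (8) by at most $2\cdot2^{-k}$. Take $k=O(\log(\rho/\varepsilon))$, and estimate both probabilities to a small constant multiple of $\varepsilon/\rho^3$ by amplitude estimation. Their ratio has the required accuracy.

**Part (c): average-case weights.** For $\gamma\in(0,1]$ define

$$f:=\gamma\,(\gamma I+I-ABA)^{-1}\mathbf 1_0,\qquad e:=(I-B)f.$$

Then $Af=f$, so (7) holds. That inequality did not use stability.

*Step 1: prepare $f$.* Choose $q\in(0,1)$ with $(1-q)^2=4q\gamma$. The Poisson kernel identity reads

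$$\frac{1-q}{1+q}\sum_{t\in\mathbb Z}q^{|t|}e^{2i\theta t}=\frac{\gamma}{\gamma+\sin^2\theta}.$$

Hence the corresponding convex combination of the $W^t$ maps the starting state to $|f\rangle/\sqrt H$. Since $1-q=\Theta(\sqrt\gamma)$, truncating at $|t|=O(\gamma^{-1/2}\log(1/\zeta))$ and renormalising changes this vector by at most $\zeta$.

*Step 2: bound $f$.* Its Neumann series shows that $f\ge0$. Away from position $0$ we have $(1+\gamma)f=ABAf\le\max f$. The maximum is thus attained at position $0$, and $0\le f\le f_0$. The spectral decomposition and (6) give

$$f_0=\frac{\langle\mathbf 1_0|f\rangle}{H}\ge\frac H\Sigma\ge\frac1{3\rho},\qquad \|e\|^2\le H\sup_{x\ge0}\frac{\gamma^2x}{(\gamma+x)^2}=\frac{\gamma H}4 .$$

*Step 3: compare with the target.* Set $V_{H+1}=V_H$. By (7) and Cauchy–Schwarz,

$$\mathbb E_\pi[f_0-f_{H+1}]\le\sum_{h=0}^{H+1}\frac{\mathbb E[V_h|e_h|]}{Z_H}\le\|e\|\Big(\sum_{h=0}^{H+1}\mathbb E\Big[\frac{V_h^2}{Z_H^2w_h}\Big]\Big)^{1/2}\le\|e\|\sqrt{3\rho\Gamma}.$$

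In the last sum, the terms $1\le h\le H$ contribute at most $\rho\Gamma$, and each end contributes at most $\rho\le\rho\Gamma$.

Let $\varphi=f_{H+1}/f_0\in[0,1]$. Taking $\gamma$ to be a small constant multiple of $\delta^2/(\rho^3H\Gamma)$ gives $\mathbb E_\pi[1-\varphi^2]\le\delta/2$. The ideal output law is proportional to $\pi\varphi^2$. Both it and $\pi$ dominate $\pi\varphi^2$, so their distance is at most $\delta/2$. The ideal success probability is $(Z_H/z_H)f_0^2\,\mathbb E_\pi\varphi^2=\Omega(\rho^{-3})$. Taking $\zeta$ to be a small constant multiple of $\delta\rho^{-3/2}$ completes the proof. ∎

## B Calibration: Proof of Theorem 3.2

For $0\le t\le j\le H$, let $R_{t,j}(x)=\mathbb E[\prod_{i=t+1}^jg_i(X_i)\mid X_t=x]$, so that $R_{t,t}=1$. Averaging (2) over one transition gives

$$0\le R_{t,j}\le\alpha Z_j/Z_t.\tag{9}$$

Call the checkpoint $(z_t,\nu_t)$ **$s$-accurate** if

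$$z_t\,\nu_t(R_{t,j})\in e^{\pm s}Z_j\qquad\text{for every }j=t,\dots,H.\tag{10}$$

The case $j=t$ says that $z_t\in e^{\pm s}Z_t$. The cases $j>t$ ensure that the population remains useful at later times. The algorithm never evaluates them.

We use the following consequence of the Chernoff bound. If $m$ independent copies of a variable with mean $\mu$ lie in $[0,2\alpha\mu]$, then

$$\Pr\big(\text{their average}\notin e^{\pm\xi}\mu\big)\le2\exp\big(-m\xi^2/(24\alpha)\big).\tag{11}$$

**Part (a).** Let $|t|$ be the number of ones in the binary expansion of $t$. We show by induction that checkpoint $t$ is $2\xi|t|$-accurate, except with conditional probability $\delta/H$ at each stage. Checkpoint $0$ is exact. Condition on a history in which the claim holds before time $t$. Since $2\xi L=\eta$, all earlier checkpoints are $\eta$-accurate.

*Step 1: the prediction is accurate.* Let $Y$ be a draw from $\nu_{t-1}$ advanced by one step. By (10), $z_{t-1}g_t(Y)$ has mean in $e^{\pm\eta}Z_t$. By (2) it is at most $\alpha e^\eta Z_t$, which is at most $2\alpha$ times its mean. Hence (11) gives $\tilde z_t\in e^{\pm2\eta}Z_t$, outside an event of the stated probability.

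*Step 2: Theorem 3.1 applies.* The restarted model has the form of Section 2.1, with the choice of a particle from $\nu_a$ included in its first seed. Its normalising constants, defined for all $a\le j\le H$, satisfy

$$Z_j':=\nu_a(R_{a,j})\in e^{\pm\eta}Z_j/z_a.\tag{12}$$

The supplied calibration is therefore correct within a factor $e^{3\eta}\le2$. For $a<h\le j\le t$, we also have $Q_{h,j}\le\alpha e^{2\eta}Z_j'/Z_{h-1}'$. The restarted model is thus $2\alpha$-stable.

*Step 3: the new checkpoint is accurate.* Suppose first that the $m$ trajectories are exact samples. By the Markov property, $R_{t,j}$ evaluated at an endpoint has mean $Z_j'/Z_t'$. By (9) and (12), it is at most $2\alpha$ times this mean. Apply (11) for each $j\ge t$ to obtain

$$\nu_t(R_{t,j})\in e^{\pm\xi}Z_j'/Z_t'.$$

The estimation step gives $z_t\in e^{\pm\xi}z_aZ_t'$. Multiplying,

$$z_t\,\nu_t(R_{t,j})\in e^{\pm2\xi}\,z_a\,\nu_a(R_{a,j}).$$

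Since $|t|=|a|+1$, this is the induction claim.

*Step 4: failure probability.* Run the estimator with failure probability $\delta/(5H)$. Run the sampler at accuracy $\delta/(5mH)$, for a fixed number $O(m)$ of independent trials, and keep the first $m$ successes. Abort if there are too few, or if $\tilde z_t=0$.

There are five ways to fail: the prediction, the estimate, a shortage of successes, the coupling to exact samples, and the at most $H$ averages in Step 3. With a sufficiently large constant in $m$, each has probability at most $\delta/(5H)$.

*Step 5: cost.* By Theorem 3.1, stage $t$ uses $O(\sqrt\alpha\,(t-a)\,m\log(mH/\delta))$ queries. The length $t-a$ equals $2^k$ for at most $H/2^k$ values of $t$. The lengths therefore sum to at most $HL$. Substituting $m=O(\alpha L^2\eta^{-2}\log(H/\delta))$ gives the stated bound.

**Parts (b) and (c).** Run part (a) with $\eta=1/10$ and failure probability $\delta/3$, which gives a $2$-calibration. Then apply Theorem 3.1 to the original model with $\delta/3$ in place of $\delta$. For sampling, $O(\log(1/\delta))$ trials contain a success with probability at least $1-\delta/3$. ∎

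## C Gate Complexity

The idea is to move the cells near the head into a small buffer and run many steps there. To preserve interference, the record of which cells were moved must be erased afterwards. We therefore group the operations so that the head cannot leave the chosen window while a group is running.

**Lemma C.1 (Simulating a slow head).** *Consider a head on positions $0,\dots,\ell+1$, with a cell of $b$ qubits at each position. For integers $h\equiv t\pmod 2$, let $S(h,t)$ be a unitary with these properties:*

- *It is the identity unless $0\le h\le\ell$, $1\le t\le T$ and the head is in $\{h,h+1\}$.*
- *It keeps the head in that pair and acts only on the head and cells $h,h+1$. It may also be controlled by a further register.*

*Suppose one circuit of size $c$ applies $S(h,t)$ when given $h$, $t$ and the two cells. Then the product of these unitaries in order of increasing $t$ has a circuit of size*

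$$(T+\ell)\,2^{O(\sqrt{\log(\ell+1)})}\,\big(c+b+\operatorname{polylog}(T+\ell)\big).$$

*Proof.* *Step 1: reorder the operations.* Operations with $|h-h'|\ge2$ act non-trivially on orthogonal subspaces, so they commute. Use the coordinates $u=(t+h)/2$ and $v=(t-h)/2$. If $|h-h'|\le1$ and $t<t'$, then $u\le u'$ and $v\le v'$. Every ordering that extends the coordinatewise order on $(u,v)$ therefore gives the same product.

*Step 2: tile the plane.* The square $[u_0,u_0+k)\times[v_0,v_0+k)$ involves only the *window* of $2k$ positions

$$u_0-v_0-k+1,\ \dots,\ u_0-v_0+k.$$

Split it into $q^2$ subsquares of side $k/q$, and process their $2q-1$ antidiagonals in increasing order. This respects Step 1. Along one antidiagonal, consecutive windows are shifted by $2k/q$, which is their length. They are thus disjoint, and the operations on that antidiagonal preserve the window, if any, that contains the head.

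*Step 3: recurse.* We construct a circuit for squares of side $k$. It receives the corner $(u_0,v_0)$, a buffer holding the window, and an enabling bit. It acts as the identity when the bit is off. For each antidiagonal it does the following.

1. Compute which subwindow contains the head, the corner of its subsquare, and a new enabling bit. The new bit is off if there is no such subwindow or if the old bit is off.
2. Swap that subwindow into a smaller buffer. This takes $O(k)$ controlled swaps of cells.
3. Call the circuit for side $k/q$ once.
4. Swap the cells back and uncompute item 1.

The uncomputation is exact, because by Step 2 the head is still in the same subwindow. With $b'=b+\operatorname{polylog}(T+\ell)$, the size satisfies

$$C(k)\le2q\,\big(C(k/q)+O(kb')\big),\qquad C(1)=O(c+b').$$

For $k=q^r$ this gives $C(k)=O(2^rqk(c+b'))$.

*Step 4: choose the parameters.* Take $r=\lceil\sqrt{\log_2(\ell+1)}\rceil$ and $q=2^r$. Then $\ell<k\le(\ell+1)2^{2r}$. After padding with blank cells, the non-trivial operations are covered by $O(1+T/k)$ squares of the grid of side $k$. Process these by antidiagonals, enabling each when the head is in its window. The total size is $O((T+k)4^r(c+b'))$. ∎

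*Proof of Theorem 3.3.* Store $d_h$ and the ratio $z_{h-1}/z_h$ in cell $h$. Then $S_h$ reads only cells $h$ and $h+1$. It needs $O(c)$ gates to evaluate $F$ and $g$ reversibly, together with the arithmetic for one rotation. A restarted model also needs a lookup in a classical list of $m$ states, which an ordinary multiplexer provides.

Implement every rotation to an accuracy inverse polynomial in $N/\delta$. This requires only logarithmically many significant digits of $r_h$, since $\arctan\sqrt r$ is Lipschitz in $\log r$. One local operation then costs $O(c)+\operatorname{poly}(b,\alpha,\log(N/\delta))$ gates.

The controlled power in Lemma A.3 has the form required by Lemma C.1: the operation at half-step $t$ is $S_h$ if $t$ is at most twice the control value, and the identity otherwise. On a model of horizon $\ell\le H$ it has $\Theta(\sqrt\alpha\ell)$ half-steps. Lemma C.1 therefore gives the claimed cost per query. Loading the data and the reflections of amplitude estimation cost $O(\ell)$ cell operations per use of the filter, which is within the same bound. ∎

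## D Lower Bounds and Verifiers

### D.1 Proof of Theorem 3.4

We hide a small bias in a coin that is used at every step. The quantum argument is the polynomial method for approximate counting (Beals et al., 2001; Nayak & Wu, 1999).

*Step 1: the models.* Let $p$ be the power of two in $[3/\alpha,6/\alpha)$, so that $p\le1/4$. Fix a binary table with a fraction $\bar p$ of ones. A state is a pair of bits $(\sigma,y_h)$. The bit $\sigma$ is drawn uniformly at the first step and never changes. If $\sigma=0$, then $y_h$ is an explicit coin of bias $p$. If $\sigma=1$, then $y_h$ is the table entry indexed by the seed.

Set $g_h=y_h/p$ and $\lambda=\bar p/p$. Then

$$Z_h=\frac{1+\lambda^h}2,\qquad\pi(\sigma=1)=\frac{\lambda^H}{1+\lambda^H}.$$

Suppose $\lambda^H\le3$. Then $z_h\equiv1$ is a $2$-calibration. If $\lambda\ge1$, we have $Q_{h,j}\le3/p$ and $Z_j/Z_{h-1}\ge1$. If $\lambda<1$, we have $Q_{h,j}\le1/p$ and $Z_j/Z_{h-1}\ge1/2$. In both cases the model is $\alpha$-stable.

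*Step 2: reduce to testing.* For $\tau\in(0,1]$, put $p_\pm=pe^{\pm\tau/H}$. Draw the table entries independently with bias $p_+$, or independently with bias $p_-$. As the table grows, $\lambda^H\to e^{\pm\tau}$ in probability.

For (a), take $\tau=1$. The two limits of $\pi(\sigma=1)$ differ by $(e-1)/(e+1)>0.46$. For (b), take $\tau=3\varepsilon$. The two limits of $Z_H$ have ratio $e^{3\varepsilon}$. In either case, for a large enough table, an algorithm with $T$ queries gives a test whose acceptance probabilities under the two biases differ by at least $1/4$.

Note that $p_+-p_-\le3p\tau/H$, and that $s(1-s)\ge p/10$ for $s\in[p_-,p_+]$.

*Step 3: quantum algorithms.* Each query is affine in the table entries. The acceptance probability is therefore a polynomial of degree at most $2T$ in them. Its average over independent entries of bias $s$ is a polynomial $a(s)$ of degree at most $2T$, with values in $[0,1]$ for $s\in[0,1]$. Bernstein's inequality for such a polynomial states that $|a'(s)|\le T/\sqrt{s(1-s)}$. Hence

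$$\frac14\le\frac{3p\tau}{H}\cdot\frac{T}{\sqrt{p/10}},$$

which gives $T=\Omega(\sqrt\alpha H/\tau)$.

*Step 4: classical algorithms.* Each query reveals at most one new entry. The Kullback–Leibler divergence between the two transcripts is thus at most

$$T\,\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{90\,Tp\tau^2}{H^2}.$$

Pinsker's inequality gives $T=\Omega(\alpha H^2/\tau^2)$. ∎

The same bounds hold for expected query counts, by stopping the algorithm at a large constant multiple of its expected cost. Fixing $\sigma=1$ makes the states independent and gives $Z_H=\lambda^H$. Steps 2–4 then give the same estimation bounds, as used in Section 4.2.

### D.2 Proof of Corollary 4.1

*Upper bound.* Set $g_h=\hat V_h/\hat V_{h-1}$, with $0/0=0$. Then $G_h=\hat V_h/\hat V_0$, and $\pi$ is the reward-tilted law. Every $\mathbb E\hat V_h$ is within a factor $\kappa$ of $V_0^\star$. Hence $z_h\equiv1$ is a $\kappa^2$-calibration, and $Z_j/Z_{h-1}\ge\kappa^{-2}$. Moreover,

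$$Q_{h,j}\le\kappa V_h^\star/\hat V_{h-1}\le\kappa^2C.$$

The model is therefore $\kappa^4C$-stable. Repeat Theorem 3.1(a) until it succeeds.

*Classical lower bound.* Take $\alpha=24$ in Appendix D.1, let the state retain its prefix, and set $\hat V_h=G_h$. The true values are within a factor $3$ of $G_h$, and their one-step ratios are at most $3/p=24$. Verifier queries reveal nothing about the table, so the same proof applies.

*Quantum lower bound.* Let the generator emit uniform bits, and let $R$ be the indicator of a hidden string $s\in\{0,1\}^H$. The exact value of a prefix $u$ is $2^{|u|-H}$ if $s$ begins with $u$, and zero otherwise. The strings beginning with $u$ form an interval in lexicographic order, so a verifier query can be simulated by $O(1)$ comparisons with $s$.

A sampler with error $1/10$ finds $s$ with probability at least $9/10$. Bounded-error quantum search in an ordered list of $n$ items requires $\Omega(\log n)$ comparisons (Høyer et al., 2002). Taking $n=2^H$ gives $\Omega(H)$. ∎
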